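\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Dt}{\Delta t}
\newcommand{\DW}{\Delta W}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[A short proof of the divergence-kernel formula]{A short proof of the divergence-kernel formula for linear responses of densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Ni's divergence-kernel formula, which writes the parameter-derivative of the log-density of a random dynamical system as a conditional expectation over paths.
The density, its gradient, and its parameter-derivative together satisfy one linear equation, which holds for every value of the schedule.
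Iterating it with the terminal state fixed gives the score formula and the linear response formula at once.

In discrete time, the iteration is one application of Fubini's theorem.
In continuous time, the linear equation is the differentiated Fokker--Planck equation and the iteration is It\^o's formula.
This also proves the response formula for SDEs, which had been derived formally.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main results}

In \cite{DKlinR}, Ni proved the divergence-kernel formula for linear responses in discrete time, and obtained a version for SDEs as a formal limit.
This paper proves both by the same method.
The discrete-time result is Theorem~\ref{t:discrete}, and the result for SDEs is the following.
We write $h^\gamma_t$ for the density of $x^\gamma_t$, and $\delta$ for $\partial/\partial\gamma$ at $\gamma=0$.

\begin{theorem}[divergence-kernel formula for SDEs]\label{t:sde}
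Let Assumption~\ref{a:sde} hold for the It\^o equation in $\R^M$ with scalar diffusion coefficient
\[
dx^\gamma_t=F^\gamma_t(x^\gamma_t)\,dt+\sigma^\gamma_t(x^\gamma_t)\,dB_t,
\]
and for a backward adapted schedule $\{\alpha_t\}_{t=0}^T$.
Along the path with $\gamma=0$, start from $\nu_0=\nabla\log h_0(x_0)$ and $\rho_0=\delta\log h_0^\gamma(x_0)$, and let
\begin{align}
d\nu={}&\big((\nabla\sigma\nabla\sigma^T-\nabla F^T-\alpha)\nu-\nabla\dv F+\nabla^2\sigma\nabla\sigma+\nabla\sigma\Delta\sigma\big)\,dt\notag\\
&-\big(\nabla\sigma\,\nu^T+\nabla^2\sigma+\alpha\sigma^{-1}\big)\,dB,\label{e:nu}\\
d\rho={}&\big(\delta\sigma\,\nabla\sigma\cdot\nu-\delta F\cdot\nu-\dv\delta F+\nabla\sigma\cdot\nabla\delta\sigma+\delta\sigma\,\Delta\sigma\big)\,dt\notag\\
&-\big(\delta\sigma\,\nu+\nabla\delta\sigma\big)\cdot dB.\label{e:rho}
\end{align}
Then for each $t\in[0,T]$ the values $\nu_t$ and $\rho_t$ exist in the sense below, and almost surely
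\[
\nabla\log h_t(x_t)=\E[\nu_t\mid x_t],
\qquad
\delta\log h^\gamma_t(x_t)=\E[\rho_t\mid x_t].
\]
\end{theorem}

Since $\alpha$ may depend on the future, \eqref{e:nu} and \eqref{e:rho} need an interpretation, and we take the one in \cite{DKlinR,divKer}.
On a partition of $[0,t]$, replace the differentials by increments.
Evaluate $\alpha$ at the right end of each step and everything else at the left end, along the exact path $x$.
Then $(\nu_t,\rho_t)$ is the limit in probability of this recursion as the mesh tends to zero.

The proofs compare the two vectors
\begin{equation}\label{e:UZ}
U:=(\nabla h,\ \delta h,\ h),
\qquad
Z:=(\nu,\ \rho,\ 1)
\end{equation}
in $\R^{M+2}$.
The last entry makes the recursion for $Z$ linear.
The same matrices appear in the evolution equation of $U$, whatever number is put in place of $\alpha$.
When we fix the terminal state and read the noise backward, a backward adapted $\alpha$ is already known at each step, so it can serve as that number.
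This simplifies the earlier argument in three ways.
\begin{enumerate}
\item The score formula is no longer an input.
The proof in \cite{DKlinR} quotes the $N$-step score theorem, which \cite{divKer} proves by building a backward vector recursion and transposing it.
Here the score and the response are two components of one identity.
\item The nested conditional expectations, which insert the score into the response at each step, are replaced by one use of Fubini's theorem.
In discrete time we need no bound on $\alpha$, only the existence of the final conditional expectation.
\item All coefficients in \eqref{e:nu} and \eqref{e:rho} come from the single computation \eqref{e:key}.
There are no small-step expansions of determinants or inverse Jacobians.
\end{enumerate}
The discrete-time proof uses only calculus.
The continuous-time proof also uses the textbook facts on SDEs stated in Section~\ref{s:prep}.

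\subsection{Literature review}

\subsubsection{Divergence-kernel formulas}

The formulas proved here are due to Ni: the score formula is from \cite{divKer} and the response formula from \cite{DKlinR}.
The one-step computations gathered in Lemma~\ref{l:onestep} are also from those papers, and repeated substitution of one-step identities is used for scores in \cite[Section~4]{divKer}.
Our change is to put them into one linear identity before iterating.
For additive noise, the mixing of two one-step score identities appears in \cite{TSM}.

The December 2026 version of \cite{divKer} proves the score half of Theorem~\ref{t:sde} under similar assumptions, with convergence uniform over the grid points.
The response half is stated as a formal limit in \cite{DKlinR}, and again in \cite{Ni26}, where it is used to train generative models.
We know of no earlier proof of that half.

\subsubsection{Reverse representations and martingale proofs}

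Writing the solution of a Fokker--Planck equation as a weighted average over a reversed diffusion is classical \cite{Kunita,MSS}.
So is proving a derivative formula by differentiating a parabolic equation and finding a martingale; see Elworthy and Li \cite{EL}, and Thalmaier \cite{Thalmaier}, whose formulas contain a free adapted process.
Derivatives of the heat kernel in its forward variable are treated by such methods in \cite{Thompson,TT}.
Sun et al.\ \cite{Sun} combine the reverse representation with the Bismut--Elworthy--Li formula to estimate scores.
Our continuous-time proof borrows both ideas.
We drive the reversed diffusion by the original noise, which lets us identify the resulting weight with Ni's forward recursion.

\subsection{Structure of paper}

Section~\ref{s:notation} fixes notation and hypotheses.
Sections~\ref{s:onestep} and~\ref{s:discrete} contain the whole discrete-time proof.
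Sections~\ref{s:prep} and~\ref{s:cts} prove Theorem~\ref{t:sde}.
Section~\ref{s:discussion} comments on the hypotheses and the scope.

\section{Notations and assumptions}\label{s:notation}

Vectors and covectors are columns, and $[\nabla F]_{ij}=\partial_jF^i$.
The parameter $\gamma$ ranges over a compact interval around $0$.
We often drop it from the notation; after taking any derivative $\delta$, everything is evaluated at $\gamma=0$.
The symbols $\Dt$, $\Delta B$, $\DW$ denote increments, and otherwise $\Delta$ is the Laplacian.
The initial state is independent of the noise.

A real process $\alpha$ is \emph{backward adapted} if its value at each time is a measurable function of the states at that time and later times.
As in \cite{DKlinR}, $\E[\,\cdot\mid x_t=y]$ is the average over paths ending at $y$.
That is, it is the integral against the conditional law, and it exists when this integral converges absolutely.

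The discrete-time system is
\[
x_{n+1}^\gamma=g^\gamma_{b_n}(x^\gamma_n):=f^\gamma_n(x^\gamma_n)+\sigma^\gamma_n(x^\gamma_n)\,b_n,
\qquad 0\le n<N,
\]
where the $b_n$ are independent with density $k$, and the step index of $g$ is suppressed.
Let $g_{b*}=\nabla f_n+b\nabla\sigma_n^T$ be the Jacobian matrix, $|g_{b*}|$ its absolute determinant, and $g_{b*}^{-T}$ its inverse transpose.
For fixed $y$, the substitution $b=(y-f_n(x))/\sigma_n(x)$ has Jacobian matrix $-g_{b*}/\sigma_n$.
So under (a) and (b) below, the density evolves by
\begin{equation}\label{e:h}
h^\gamma_{n+1}(y)
=\int\frac{h^\gamma_n(x)}{\sigma^\gamma_n(x)^M}\,k\Big(\frac{y-f^\gamma_n(x)}{\sigma^\gamma_n(x)}\Big)\,dx
=\int\frac{h^\gamma_n}{|g^\gamma_{b*}|}\big((g^\gamma_b)^{-1}(y)\big)\,k(b)\,db .
\end{equation}
Integrals in $b$ always run over the set where $k(b)>0$ and the preimage exists.

\begin{assumption}[discrete time]\label{a:discrete}
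\leavevmode
\begin{enumerate}
\item[(a)] The density $k$ is $C^1$. The functions $h_0$, $f_n$, $\sigma_n$, $\nabla f_n$, $\nabla\sigma_n$ are $C^1$ in $(x,\gamma)$, and $\sigma_n>0$.
\item[(b)] If $k(b)>0$, then $g^\gamma_b$ is injective and its Jacobian matrix is invertible.
\item[(c)] Each $h_{n+1}$ is $C^1$ in $(y,\gamma)$, and \eqref{e:h} may be differentiated under the integral sign: the first integral in $y$, the second in $y$ and $\gamma$.
\end{enumerate}
\end{assumption}

These are the conditions used in \cite{DKlinR}.
Some are implicit there: the second derivatives and inverse matrices occur in the formula itself, and (c) is the first step in deriving each one-step formula.
By induction on $n$, condition (c) holds if the maps $g_b^\gamma$ are onto and the integrands and their derivatives have integrable bounds, locally uniformly in $(y,\gamma)$.
Section~\ref{s:discussion} shows that it cannot be dropped.

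No hypotheses for SDEs are listed in \cite{DKlinR}.
Ours are modeled on \cite[Assumption~2]{divKer}, with a growth condition on $h_0$ in place of finite Fisher information.

\begin{assumption}[continuous time]\label{a:sde}
\leavevmode
\begin{enumerate}
\item[(a)] The functions $F,\sigma$ with their spatial derivatives up to order four, and $\partial_\gamma F,\partial_\gamma\sigma$ with their spatial derivatives up to order two, are continuous in $(t,x,\gamma)$.
All are bounded, except possibly $F$ itself, and $\inf\sigma>0$.
\item[(b)] The density $h_0^\gamma$ is positive and $C^1$ in $(x,\gamma)$.
It and its first derivatives are bounded by a polynomial in $x$.
\item[(c)] The schedule $\alpha$ has continuous paths and is bounded by a constant.
\end{enumerate}
\end{assumption}

\section{Proof of the divergence-kernel formula for linear responses}

\subsection{One-step system}\label{s:onestep}

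For a point $x$, a noise value $b$, and a real number $a$, define a matrix $R_n(x,b,a)$ by its action on $(\nu,\rho,c)\in\R^M\times\R\times\R$:
\[
R_n\begin{pmatrix}\nu\\ \rho\\ c\end{pmatrix}
:=\begin{pmatrix}
(1-a)\,g_{b*}^{-T}\big(\nu-c\nabla\log|g_{b*}|\big)+a\,c\,\sigma_n^{-1}\nabla\log k(b)\\[2pt]
\rho+\big(\nu-c\nabla\log|g_{b*}|\big)\cdot\delta x-c\,\delta\log|g^\gamma_{b*}|\\[2pt]
c
\end{pmatrix}.
\]
Here $\delta x:=-g_{b*}^{-1}\delta g^\gamma_b$, and the coefficients are evaluated at $x$.
Recall $U$ from \eqref{e:UZ}.

\begin{lemma}[one-step linear identity]\label{l:onestep}
Under Assumption~\ref{a:discrete}, for every $y\in\R^M$ and every $a\in\R$,
\[
U_{n+1}(y)=\int R_n(x,b,a)\,U_n(x)\,\frac{k(b)\,db}{|g_{b*}(x)|},
\qquad\text{where } x=g_b^{-1}(y).
\]
\end{lemma}

\begin{proof}
The last row is \eqref{e:h}.
The point $(g^\gamma_b)^{-1}(y)$ has $y$-derivative $g_{b*}^{-1}$ and $\gamma$-derivative $\delta x$.
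Also, for $\partial=\nabla$ or $\delta$,
\[
\partial\big(h_n/|g_{b*}|\big)=\big(\partial h_n-h_n\,\partial\log|g_{b*}|\big)/|g_{b*}|.
\]
By the chain rule, differentiating the second integral of \eqref{e:h} in $\gamma$ gives the middle row, and differentiating it in $y$ gives the top row for $a=0$.
Differentiating the first integral in $y$, and then substituting $b$ for $x$, gives the top row for $a=1$; here $\nabla k=0$ wherever $k=0$, since $k\geq 0$.
The right side is affine in $a$, so the identity holds for all $a$.
\end{proof}

\subsection{Discrete-time formula}\label{s:discrete}

\begin{theorem}[$N$-step divergence-kernel formula]\label{t:discrete}
Under Assumption~\ref{a:discrete}, let $\{\alpha_n\}_{n=0}^N$ be any backward adapted process.
Set $\delta x_n=-g_{b_n*}^{-1}\delta g^\gamma_{b_n}$, $\nu_0=\nabla\log h_0(x_0)$, and
\[
\nu_{n+1}=(1-\alpha_{n+1})\,g_{b_n*}^{-T}\big(\nu_n-\nabla\log|g_{b_n*}|\big)+\alpha_{n+1}\,\sigma_n^{-1}\nabla\log k(b_n),
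\]
with coefficients evaluated at $x_n$.
If $h_N(y)>0$, then each of the following identities holds whenever its right side exists:
\begin{align*}
\nabla\log h_N(y)&=\E[\nu_N\mid x_N=y],\\
\delta\log h^\gamma_N(y)&=\E\Big[\delta\log h_0^\gamma(x_0)
+\sum_{n=0}^{N-1}\Big(\big(\nu_n-\nabla\log|g_{b_n*}|\big)\cdot\delta x_n-\delta\log|g^\gamma_{b_n*}|\Big)\Bigm| x_N=y\Big].
\end{align*}
\end{theorem}

\begin{proof}
Let $\rho_N$ be the expression inside the second expectation, and let $R_n=R_n(x_n,b_n,\alpha_{n+1})$.
By definition, $Z_N=R_{N-1}\cdots R_0Z_0$.
Also $h_0(x_0)Z_0=U_0(x_0)$, where both sides are zero at the zeros of $h_0$.

For fixed noise, change variables from $x_0$ to $x_N$.
The joint density of $(x_N,b_0,\dots,b_{N-1})$ is then $h_0(x_0)\prod_n k(b_n)/|g_{b_n*}(x_n)|$, where $x_n=g_{b_n}^{-1}(x_{n+1})$.
Hence, in each component for which the left side exists,
\[
h_N(y)\,\E[Z_N\mid x_N=y]
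=\int R_{N-1}\cdots R_1R_0\,U_0(x_0)\prod_{n=0}^{N-1}\frac{k(b_n)\,db_n}{|g_{b_n*}(x_n)|}.
\]
By Fubini's theorem we may integrate in the order $b_0,b_1,\dots,b_{N-1}$.
The states $x_{n+1},\dots,x_N$ do not depend on $b_n$, so neither do $\alpha_{n+1}$ and $R_{n+1},\dots,R_{N-1}$.
By Lemma~\ref{l:onestep}, the integration in $b_n$ therefore turns $R_nU_n(x_n)$ into $U_{n+1}(x_{n+1})$.
The result is $U_N(y)$, and we divide by $h_N(y)$.
\end{proof}

\subsection{Preparations for SDEs}\label{s:prep}

From now on, Assumption~\ref{a:sde} is in force.
Fix $t\in[0,T]$ and $y\in\R^M$.
For $0\le s\le t$, let $W_s:=B_{t-s}-B_t$, and let $\cG_s$ be the completed $\sigma$-algebra generated by the increments of $B$ on $[t-s,T]$.
Then $W$ is a $\cG$-Brownian motion.
We use two standard facts.

\smallskip
\noindent\emph{Inverse flow} \cite[Sections~4.2 and~4.6]{Kunita}.
For each $\gamma$, the solution maps $\phi_u\colon x_0\mapsto x_u$ are almost surely $C^1$ diffeomorphisms of $\R^M$, and $\phi_u\circ\phi_t^{-1}$ depends only on the increments of $B$ between $u$ and $t$.
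The path $\xi_s:=\phi_{t-s}\circ\phi_t^{-1}(y)$ solves the It\^o equation
\begin{equation}\label{e:xi}
d\xi=\tilde F\,ds+\sigma\,dW,\qquad \xi_0=y,\qquad \tilde F:=\sigma\nabla\sigma-F,
\end{equation}
with coefficients evaluated at time $t-s$ and position $\xi_s$.

\smallskip
\noindent\emph{Dependence on data} \cite[Sections~2.5 and~2.8]{Krylov}.
The solution of an SDE with uniformly Lipschitz coefficients of linear growth, possibly random and adapted, has moments of all orders, polynomially bounded in the starting point.
It converges in every $L^p$, $p<\infty$, when the coefficients converge pointwise in probability with the same bounds.
It can be differentiated in every such $L^p$ with respect to the starting point and parameters, as often as the coefficients have bounded continuous derivatives, and the derivatives solve the differentiated equations.

\smallskip
Let $J_s:=\det\nabla_y\xi_s$.
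The noise matrices in the linear equation for $\nabla_y\xi$ have rank at most one, so It\^o's formula for the determinant has no second-order term:
\begin{equation}\label{e:J}
dJ=J\,(\dv\tilde F\,ds+\nabla\sigma\cdot dW),\qquad J_0=1.
\end{equation}
As in discrete time, change variables from $x_0$ to $y=\phi_t(x_0)$ for fixed noise.
For a random variable $\Psi=\Psi(x_0,B)$, this gives
\begin{equation}\label{e:bayes}
h^\gamma_t(y)=\E\big[h^\gamma_0(\xi^\gamma_t)J^\gamma_t\big],
\qquad
h_t(y)\,\E[\Psi\mid x_t=y]=\E\big[\Psi(\xi_t,B)\,h_0(\xi_t)J_t\big].
\end{equation}
In particular, $h_t$ is positive and $C^1$ in $(y,\gamma)$.

After the substitution $x_0=\xi_t$, the states $x_u=\phi_u\circ\phi_t^{-1}(y)$ with $u\ge t-s$ are $\cG_s$-measurable.
So $\alpha_{t-s}$ becomes a bounded, continuous, $\cG$-adapted process in $s$.
Null sets do no harm here: since $h_0>0$, any almost sure statement about $(x_0,B)$ holds almost surely for $(\xi_t,B)$ for almost every $y$, and by continuity it suffices to check countably many times.

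\subsection{Continuous-time formula}\label{s:cts}

First we write \eqref{e:nu} and \eqref{e:rho} as one linear equation.
Let $e_1,\dots,e_M$ be the standard basis of $\R^M$, and put $\partial_{M+1}:=\delta$ and $e_{M+1}:=0$.
For a real number $a$, define matrices $A,C_1,\dots,C_M$, which depend on time, position, and $a$, as follows.
Their last rows are zero, and for $z=(\nu,\rho,c)$ and $1\le l\le M+1$,
\begin{align*}
(Az)_l&:=X_l\cdot\nu+c\dv X_l,
\qquad\text{where } X_l:=\partial_l\sigma\,\nabla\sigma-\partial_lF-a\,e_l,\\
(C_iz)_l&:=e_i\cdot\big(\partial_l\sigma\;\nu+c\,\nabla\partial_l\sigma+a\,c\,\sigma^{-1}e_l\big).
\end{align*}
Spatial derivatives are always taken with $a$ held fixed, and sums over $i,j$ run from $1$ to $M$.
Equations \eqref{e:nu} and \eqref{e:rho} are the rows $l\le M$ and $l=M+1$ of
\begin{equation}\label{e:Z}
dZ=AZ\,dt-\sum_iC_iZ\,dB^i,\qquad a=\alpha.
\end{equation}
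For bounded $a$, the matrices $A$, $C_i$, $\partial_jC_i$ are bounded and continuous.

Let $L^*u:=\frac12\Delta(\sigma^2u)-\dv(uF)$ be the Fokker--Planck operator, acting on vectors entry by entry.
The next lemma is the counterpart of Lemma~\ref{l:onestep}.

\begin{lemma}[differentiated Fokker--Planck equation]\label{l:FP}
Suppose that $h$, $\partial_\gamma h$, and their spatial derivatives up to order three are continuous in $(t,x,\gamma)$.
Then for every $a\in\R$,
\[
\partial_tU=L^*U+AU+\sum_i\partial_i(\sigma C_iU).
\]
\end{lemma}

\begin{proof}
The last row is the Fokker--Planck equation $\partial_th=L^*h$.
Applying $\partial_l$ to it gives
\begin{equation}\label{e:key}
\begin{split}
(\partial_t-L^*)\,\partial_lh
&=\Delta(\sigma h\,\partial_l\sigma)-\dv(h\,\partial_lF)\\
&=\dv(hX_l)+\dv\big(\sigma\nabla(h\,\partial_l\sigma)+a\,h\,e_l\big),
\end{split}
\end{equation}
since the two terms containing $a$ cancel.
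The last line is $(AU)_l+\sum_i\partial_i(\sigma C_iU)_l$.
\end{proof}

In the next two lemmas, $\{a_s\}_{s=0}^t$ is any bounded, continuous, $\cG$-adapted process.
Let the matrix $P$ solve the linear It\^o equation
\begin{equation}\label{e:P}
dP=P\Big(\tilde A\,ds+\sum_iC_i\,dW^i\Big),\qquad P_0=I,\qquad \tilde A:=A+\sigma\sum_i\partial_iC_i,
\end{equation}
with coefficients evaluated at $(t-s,\xi_s,a_s)$.

\begin{lemma}[iteration in continuous time]\label{l:mart}
$U_t(y)=\E\big[P_t\,J_t\,U_0(\xi_t)\big]$.
\end{lemma}

\begin{proof}
First replace $F$, $\sigma$, $h_0$ by their convolutions in $x$ with a smooth, compactly supported probability density.
Differentiating the first identity in \eqref{e:bayes} shows that $h$ and $\partial_\gamma h$ then have spatial derivatives of all orders, jointly continuous and of polynomial growth.
Let $V_s:=J_sU_{t-s}(\xi_s)$.
Since
\[
L^*u=\tfrac12\sigma^2\Delta u+(\tilde F+\sigma\nabla\sigma)\cdot\nabla u+u\dv\tilde F,
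\]
It\^o's formula with \eqref{e:xi} and \eqref{e:J} gives
\[
dV=J\,(L^*U-\partial_tU)\,ds+J\sum_i\partial_i(\sigma U)\,dW^i.
\]
By \eqref{e:P}, the drift of $PV$ is therefore $PJ$ times
\[
L^*U-\partial_tU+\tilde AU+\sum_iC_i\,\partial_i(\sigma U)
=L^*U-\partial_tU+AU+\sum_i\partial_i(\sigma C_iU).
\]
By Lemma~\ref{l:FP} this is zero, whatever the value of $a_s$.
All the factors have bounded moments of every order, so $PV$ is a martingale.
Comparing $s=0$ with $s=t$ gives the identity.

Now shrink the mollifier, keeping $W$ and the process $a$ fixed.
The coefficients in the equations for $\xi$, $J$, $P$, and for the first derivatives of $\xi$ and $J$ in $(y,\gamma)$, converge locally uniformly with the same bounds.
So these processes converge in every $L^p$.
Also $U_0$ converges locally uniformly under a fixed polynomial bound.
Hence the right side of the identity converges, and so does the left side, by \eqref{e:bayes} differentiated once.
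\end{proof}

It remains to check that the recursion defining $Z_t$ is a consistent scheme for \eqref{e:P}.
This is the usual mean-square convergence argument, as in \cite[Chapter~1]{MT}.
For a partition $0=s_0<\dots<s_N=t$, write $\Dt=s_{m+1}-s_m$ and $\DW=W_{s_{m+1}}-W_{s_m}$, and set
\[
K_m:=A\,\Dt+\sum_iC_i\,\DW^i,
\qquad\text{with $A,C_i$ evaluated at }(t-s_{m+1},\,\xi_{s_{m+1}},\,a_{s_m}).
\]

\begin{lemma}[convergence of the recursion]\label{l:conv}
As the mesh tends to zero, $(I+K_0)\cdots(I+K_{N-1})\to P_t$ in $L^2$.
\end{lemma}

\begin{proof}
Write $\E_m=\E[\,\cdot\mid\cG_{s_m}]$, let $\|\cdot\|$ be the Frobenius norm, and let $\kappa$ denote constants.
Let $\eta$ be the value at $s_{m+1}$ of the solution of \eqref{e:xi} without noise, started from $\xi_{s_m}$.
It is $\cG_{s_m}$-measurable, and $\E_m|\xi_{s_{m+1}}-\eta|^2\le\kappa\Dt$ by Gronwall's inequality.
Replacing $\xi_{s_{m+1}}$ by $\eta$ would give $C_i\DW^i$ conditional mean zero.
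Since $C_i$ is Lipschitz in position and $A,C_i$ are bounded, it follows that
\begin{equation}\label{e:stable}
\|\E_mK_m\|\le\kappa\Dt,\qquad \E_m\|K_m\|^2\le\kappa\Dt.
\end{equation}

Next, $\xi_{s_{m+1}}-\xi_{s_m}=\sigma\DW+o(\sqrt{\Dt})$, so Taylor's formula in the position variable gives
\[
K_m=A\,\Dt+\sum_iC_i\,\DW^i+\sigma\sum_{i,j}\partial_jC_i\,\DW^j\DW^i+o(\Dt),
\]
with coefficients now at the $\cG_{s_m}$-measurable point $(t-s_{m+1},\xi_{s_m},a_{s_m})$.
The errors are meant in every $L^p$, uniformly in $m$.
They follow from dominated convergence, because $\sigma,A,C_i,\partial_jC_i$ are bounded and continuous, and the paths of $\xi$ and $a$ are uniformly continuous.
Compare this with \eqref{e:P}.
Both $P_{s_m}K_m$ and $P_{s_{m+1}}-P_{s_m}$ equal $P_{s_m}\sum_iC_i\DW^i+o(\sqrt{\Dt})$, and both have conditional mean $P_{s_m}\tilde A\,\Dt+o(\Dt)$.
So their difference $r_m$ satisfies
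\begin{equation}\label{e:consistent}
\E\|r_m\|^2=o(\Dt),\qquad \E\|\E_mr_m\|^2=o(\Dt^2).
\end{equation}

The error $D_m:=(I+K_0)\cdots(I+K_{m-1})-P_{s_m}$ obeys $D_0=0$ and $D_{m+1}=D_m+D_mK_m+r_m$.
Expand the square and condition the cross terms on $\cG_{s_m}$.
By \eqref{e:stable},
\[
\E\|D_{m+1}\|^2\le(1+\kappa\Dt)\,\E\|D_m\|^2+\Dt^{-1}\,\E\|\E_mr_m\|^2+2\,\E\|r_m\|^2 .
\]
The last two terms are $o(\Dt)$ by \eqref{e:consistent}, so $\E\|D_N\|^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sde}]
Let $Z^\pi=Z^\pi(x_0,B)$ be the result of the recursion for \eqref{e:Z} on a partition $\pi$ of $[0,t]$.
Substitute $x_0=\xi_t$, take $a_s=\alpha_{t-s}$, and number the steps from the last to the first.
On each step $\Delta B=-\DW$, so
\[
Z^\pi(\xi_t,B)=(I+K_0)\cdots(I+K_{N-1})\,Z_0,
\qquad Z_0=U_0(\xi_t)/h_0(\xi_t).
\]
By Lemma~\ref{l:conv}, this tends to $P_tZ_0$ in probability for almost every $y$.
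Apply \eqref{e:bayes} to $\Psi=\min(1,|Z^\pi-Z^{\pi'}|)$ and integrate in $y$.
Dominated convergence, with bound $h_t(y)$, shows that $Z^\pi$ is Cauchy in probability, so its limit $Z_t$ exists.
Passing to an almost surely convergent subsequence, we get $Z_t(\xi_t,B)=P_tZ_0$ almost surely for almost every $y$.
For such $y$, \eqref{e:bayes} and Lemma~\ref{l:mart} give
\[
h_t(y)\,\E[Z_t\mid x_t=y]=\E\big[P_t\,J_t\,U_0(\xi_t)\big]=U_t(y),
\]
and the expectations converge absolutely.
Dividing by $h_t(y)$ proves both formulas.
\end{proof}

\subsection{Discussions}\label{s:discussion}

Smoothness and injectivity alone do not imply Theorem~\ref{t:discrete}.
Take $M=N=1$, $h_0(x)=1/(\pi(1+x^2))$, $f^\gamma(x)=\arctan x+\gamma$, $\sigma=1$, and Gaussian $k$.
Then $\nu_0=\nabla\log|g_{b*}|$, so $\rho_1=0$, whereas $h_1^\gamma(y)=h_1(y-\gamma)$ has a nonzero response.
Assumption~\ref{a:discrete}(c) fails here, because the domain of the second integral in \eqref{e:h} moves with $\gamma$.

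Theorem~\ref{t:discrete} does not apply to the Euler scheme of an SDE with multiplicative noise.
If $\nabla\sigma(x)\ne0$ and $\Dt$ is small, then $\det(I+\nabla F\Dt+b\nabla\sigma^T)$ is a nonconstant affine function of $b$.
It vanishes for some $b$, so Gaussian noise violates Assumption~\ref{a:discrete}(b).
This is why we prove Theorem~\ref{t:sde} with the exact flow, which is always invertible.

Both theorems concern finite time.
The ergodic formula, also stated formally in \cite{DKlinR}, needs mixing assumptions and bounds uniform in time, and we do not treat it.

\end{document}
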